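\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,enumitem}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\bm{I}}
\newcommand{\X}{\bm{X}}
\newcommand{\A}{\bm{A}}
\newcommand{\M}{\bm{M}}
\newcommand{\Nm}{\bm{N}}
\newcommand{\Ss}{\bm{S}}
\newcommand{\xv}{\bm{x}}
\newcommand{\yv}{\bm{y}}
\newcommand{\sv}{\bm{s}}
\newcommand{\bv}{\bm{\beta}}
\newcommand{\tv}{\bm{\theta}}
\newcommand{\Sig}{\bm{\Sigma}}
\newcommand{\Sigh}{\hat{\bm{\Sigma}}}
\newcommand{\rb}{\bar{r}}
\newcommand{\rh}{\hat{r}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}

\title{What Does It Cost to Train Without the Outputs?}
\author{Claude}
\date{Autonomous unpublished manuscript}

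\begin{document}
\maketitle

\begin{abstract}
Allerbo and Sch\"on proved that ridge regression can be tuned without the outputs $\yv$ while losing less than a factor $2.45$ in asymptotic risk, provided that the covariates are isotropic and the signal-to-noise ratio (SNR) lies in $[1,80]$. We determine the exact cost of $\yv$-free training. For a randomly oriented signal with SNR in $[0,b]$, the smallest inflation of the test error that a linear smoother can guarantee over all covariance matrices is
\[
C_b=\frac{(w+1)^2}{3w+2},\qquad\text{where } w^3-w^2-w=b,
\]
up to a finite-sample error that depends on neither the dimension nor the covariance. Variance matching at level $C_b-1$ attains this value, which grows as $b^{1/3}/3$. In the original setting, and with the original risk ratio, we give the minimax rule in closed form for every SNR interval, lower $2.45$ to $2.18$, and show that no linear smoother gets below $2.155$.
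\end{abstract}

\section{INTRODUCTION}
A model trained without the outputs $\yv$ has to fix its weights before it can tell signal from noise. \citet{allerbo2026} found that such models often predict well. Their criterion, matching of sample variances in trace form (MSV-Tr), regularizes until the out-of-sample variance equals the noise variance. For isotropic ridge regression with $n,d\to\infty$ and SNR in $[1,80]$, their Theorem~1 bounds its risk by $2.45$ times the optimal risk, by means of a numerical grid search. They leave open whether the criterion is optimal. How much must be lost by not looking at $\yv$? And which rule loses no more than that?

Both questions can be phrased geometrically. As a function of the SNR, the optimal risk is a concave curve, whereas the risk of a $\yv$-free smoother is a straight line above that curve. The cost of $\yv$-free training is therefore decided by how sharply the curve can bend. We show that random sampling of the covariates limits the bend, and that isotropic covariates at one particular aspect ratio reach the limit.

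The \textbf{main contribution} of this paper is the \textbf{exact minimax cost of $\yv$-free training} in the linear model. In detail, we
\begin{itemize}[leftmargin=6mm]
\item bound the test error of MSV-Tr, at a suitable level, for \emph{every covariance, dimension, sample size and SNR range} $[0,b]$, and prove a \emph{matching lower bound for all linear smoothers} (Theorem~\ref{thm:main}). The unmodified criterion turns out to be minimax for $b=37+14\sqrt7\approx74$, with constant $2$.
\item solve the minimax problem in the setting of \citet{allerbo2026}, with their risk ratio (Theorem~\ref{thm:iso}). On $[1,80]$ this improves their constant to $2.18$. On $[1,b]$ it replaces the linear growth in $b$ of their rule by the optimal growth $b^{1/3}$.
\item attain the constant of Theorem~\ref{thm:main} \emph{from the training covariates alone}, using a level set of $\yv$-free generalized cross-validation (Theorem~\ref{thm:gcv}).
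\end{itemize}
Appendix~\ref{sec:proofs} contains the proofs, none of which needs a computer.

\section{NOTATION}
The rows $\xv_1,\dots,\xv_n$ of $\X\in\R^{n\times d}$ and the test covariate $\xv^*$ are independent copies of $\xv$. We write $\Sig:=\E(\xv\xv^\top)\neq\bm0$ and $\Sigh:=\X^\top\X/n$. The outputs are $\yv=\X\bv+\bm\varepsilon$, where $\bm\varepsilon$ has zero mean and covariance $\sigma_\varepsilon^2\I_n$, and where $\bv$, $\bm\varepsilon$ and the covariates are independent. Except in Section~\ref{sec:iso}, the signal has no preferred direction:
\begin{equation}\label{eq:prior}
\E(\bv\bv^\top)=\frac{s\,\sigma_\varepsilon^2}{\Tr\Sig}\,\I_d,
\end{equation}
as happens when $\bv$ is uniform on a sphere. Then $s=\E(\xv^\top\bv)^2/\sigma^2_\varepsilon$ is the SNR.

A \emph{$\yv$-free smoother} predicts $\hat f^*=\sv^{*\top}\yv$, where $\sv^*\in\R^n$ is any measurable function of $\xv^*$, $\X$ and independent randomness. It may be nonlinear in $\xv^*$, and it may use the distribution of $\xv$ and the range of $s$, but not $s$ itself. We measure its conditional out-of-sample risk in units of $\sigma_\varepsilon^2$:
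\[
R_{\X}(s):=\E\big((\hat f^*-\xv^{*\top}\bv)^2\mid\X\big)/\sigma_\varepsilon^2=V_{\X}+sB_{\X},
\]
where $V_{\X}:=\E(\|\sv^*\|_2^2\mid\X)$ and $B_{\X}:=\E(\|\X^\top\sv^*-\xv^*\|_2^2\mid\X)/\Tr\Sig$. The \emph{test error}, i.e.\ the mean squared error for a new noisy output, is $1+R_{\X}(s)$. Ridge regression has $\sv^*=\X(\X^\top\X+n\lambda\I_d)^{-1}\xv^*$, with $\lambda=0$ read as a limit. We denote its variance by $V_{\X}(\lambda)$ and its in-sample smoother matrix by $\Ss_\lambda$.

We assume that, for some $K<\infty$,
\begin{equation}\label{eq:K}
\Var(\xv^\top\M\xv)\le K\Tr\big((\Sig\M)^2\big)\quad\text{for all positive semi-definite }\M.
\end{equation}
If $\xv=\Sig^{1/2}\bm z$, where the entries of $\bm z$ are independent with zero mean, unit variance and fourth moment at most $m_4$, this holds with $K=\max(2,m_4-1)$.

\section{RELATED WORK}
\textbf{Tuning without the Outputs:}
The closest work is that of \citet{allerbo2026}, to whom the problem and the MSV-Tr criterion are due. They also mention matching the variance to a general level $a$, but do not analyze it. Penalties based on prior knowledge of the signal appear in \citet{tipton2026}, for planning studies, and in \citet{olea2026}, who minimize an approximate worst-case risk over a bounded parameter set. We know of no earlier improvement of the bound $2.45$, and of no lower bound for the ratio it concerns.

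\textbf{Competing with an Oracle:}
Minimizing the worst-case ratio to the best linear estimator, when the signal covariance is uncertain, was studied for a fixed design by \citet{eldar2003}. \citet{richards2021} quantify the cost of a misspecified ridge penalty for fixed designs, and find minimax classes of estimators over an SNR range for orthogonal designs. That ridge regression is the best linear smoother at a known SNR is classical; see \citet{ayme2025} for a general version and \citet{dicker2016} for minimaxity over spheres. Our constant $C_b$ is a property of random designs and fails for fixed ones (Remark~\ref{rem:fixed}).

\textbf{Risk of Ridge Regression:}
The fixed-point description of the risk used below is known, both asymptotically \citep{dobriban2018,hastie2022} and in dimension-free form \citep{cheng2024,misiakiewicz2024}. Conditions on quadratic forms similar to Equation~\ref{eq:K} are used by \citet{bai2008} and \citet{louart2021}. For us this description is only a tool, and we prove the version we need by the standard leave-one-out method. The new step is the optimization over all spectra in Proposition~\ref{prop:bend}.

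\textbf{Generalized Cross-Validation:}
When computed with $\yv$, generalized cross-validation (GCV) \citep{golub1979} estimates the test error of ridge regression and selects an asymptotically optimal penalty \citep{patil2021,misiakiewicz2024,stark2026}. Theorem~\ref{thm:gcv} rests on the same phenomenon, applied to pure noise.

\section{MODEL SELECTION AS THE CHOICE OF A TANGENT}
We begin by reducing $\yv$-free training to a problem about one concave function. Afterwards, we bound how far that function can rise above its chord.

\subsection{The Optimal Risk and Its Tangents}
Let $r_{\X}(0):=0$ and
\[
r_{\X}(s):=\Tr\Big(\Sig\big(\X^\top\X+\tfrac{\Tr\Sig}{s}\I_d\big)^{-1}\Big),\qquad s>0.
\]
Proposition~\ref{prop:tangent} collects the elementary facts that we need. Parts (a) and (b) are standard, and identify $r_{\X}(s)$ as the risk of optimally tuned ridge regression.

\begin{prop}\label{prop:tangent}~
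\begin{enumerate}[label=(\alph*)]
\item The function $r_{\X}$ is non-decreasing, concave and $1$-Lipschitz, and $|r''_{\X}(s)|\le2/s$. Ridge regression with $\lambda=\Tr\Sig/(nu)$ has $V_{\X}=r_{\X}(u)-ur'_{\X}(u)$ and $B_{\X}=r'_{\X}(u)$, so its risk is the tangent of $r_{\X}$ at $u$.
\item Every $\yv$-free smoother satisfies $R_{\X}(s)\ge r_{\X}(s)$ for all $s\ge0$.
\item Let $g$ be positive, concave and differentiable on a compact interval, and let $\ell$ be its chord. Among affine functions $T\ge g$, the smallest value of $\max T/g$ is $M:=\max g/\ell$. It is attained by $T=M\ell$, which is a tangent of $g$.
\end{enumerate}
\end{prop}

\subsection{How Far Can the Optimal Risk Bend?}
Let $\mu_1,\dots,\mu_d$ be the eigenvalues of $\Sig/\Tr\Sig$. For large $n$, $r_{\X}(s)$ is close to the solution $\rb(s)\in[0,s]$ of
\begin{equation}\label{eq:fp}
\frac{r}{1+r}=\sum_{j=1}^d\frac{s\mu_j}{1+r+ns\mu_j}.
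\end{equation}
The left side increases in $r$ and the right side does not, so the solution is unique, and $0<\rb(s)<s$ for $s>0$. For $\Sig=\I_d$ and $\gamma=d/n$, the equation reads
\begin{equation}\label{eq:isofp}
(1+r)\Big(\frac1r-\frac1s\Big)=\frac1\gamma,
\end{equation}
and its solution is
\begin{equation}\label{eq:rgamma}
r_\gamma(s):=\tfrac12\Big(\sqrt{(1+hs)^2+4s}-(1+hs)\Big),\qquad h:=\frac1\gamma-1.
\end{equation}
For $b>0$, let $w>(1+\sqrt5)/2$ be the unique positive root of $w^3-w^2-w=b$, and put
\begin{equation}\label{eq:const}
C_b:=\frac{(w+1)^2}{3w+2},\qquad a_b:=C_b-1=\frac{b}{w(3w+2)},\qquad\gamma_b:=\frac{bw}{(w^2-1)^2}.
\end{equation}
According to Proposition~\ref{prop:bend}, no spectrum bends the optimal risk more than the isotropic one with aspect ratio $\gamma_b$.

\begin{prop}\label{prop:bend}
For all $n$, $d$, $\Sig$ and $0\le s\le b$,
\begin{equation}\label{eq:bend}
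1+\rb(s)\le C_b\Big(1+\frac sb\,\rb(b)\Big).
\end{equation}
With $r_{\gamma_b}$ in place of $\rb$, equality holds at $s=u_b:=bw/(2w^2-1)\in(0,b)$.
\end{prop}

\section{WHAT IS THE BEST $\yv$-FREE RULE?}
This section treats general covariances first. It then returns to the isotropic asymptotic setting, and ends with a rule that does not need to know $\Sig$.

\subsection{Minimax Optimality of MSV-Tr}
For ridge regression, $V_{\X}(\lambda)$ is continuous, non-increasing, and tends to zero as $\lambda\to\infty$. Hence $|a-V_{\X}(\lambda)|$ is minimized by
\[
\lambda_T(a):=\min\{\lambda\ge0:V_{\X}(\lambda)\le a\},
\]
which we call MSV-Tr at level $a>0$. The rule of \citet{allerbo2026} is $\lambda_T(1)$. We judge a smoother by the largest inflation of its test error,
\[
\rho_{\X}:=\sup_{0\le s\le b}\frac{1+R_{\X}(s)}{1+r_{\X}(s)}.
\]

\begin{thm}\label{thm:main}
Let $b>0$ and assume Equation~\ref{eq:K}. There is a constant $c$, depending only on $b$ and $K$, such that the following holds for all $n\ge1$ and $\delta\in(0,1)$.
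\begin{enumerate}[label=(\alph*)]
\item For every $d$ and $\Sig$, with probability at least $1-\delta$, ridge regression with $\lambda=\lambda_T(a_b)$ satisfies
\[
\rho_{\X}\le C_b+c\,(n\delta)^{-1/3}.
\]
\item If $\Sig=\I_d$ and $d=\lceil\gamma_bn\rceil$, then, with probability at least $1-\delta$, every $\yv$-free smoother satisfies
\[
\rho_{\X}\ge C_b-c\,(n\delta)^{-1/3}.
\]
\end{enumerate}
\end{thm}

The constant $C_b$ increases strictly with $b$, and $C_b\sim b^{1/3}/3$ as $b\to\infty$. Table~\ref{tab:C} lists some values. The level $a_b$ requires only an upper bound on the SNR, and is the same for all $n$, $d$ and $\Sig$.

\begin{table}[ht]
\centering
\caption{The minimax constant and the least favorable aspect ratio.}
\label{tab:C}
\begin{tabular}{@{}lcccccc@{}}
\toprule
$b$ & $2$ & $15$ & $37+14\sqrt7$ & $95$ & $890$ & $7580$\\
\midrule
$w$ & $2$ & $3$ & $2+\sqrt7$ & $5$ & $10$ & $20$\\
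$C_b$ & $1.125$ & $1.45$ & $2$ & $2.12$ & $3.78$ & $7.11$\\
$\gamma_b$ & $0.44$ & $0.70$ & $0.81$ & $0.82$ & $0.91$ & $0.95$\\
\bottomrule
\end{tabular}
\end{table}

\begin{remark}
We have $a_b=1$ exactly for $b=37+14\sqrt7\approx74.04$. For large $n$, unmodified MSV-Tr therefore at most doubles the optimal test error on this SNR range, whatever the covariance. No $\yv$-free smoother guarantees a smaller factor on this range, or the factor $2$ on a larger one.
\end{remark}

\begin{remark}\label{rem:aniso}
For general $\Sig$, the noise has to be included in the ratio, since the bound $2.45$ on $R_{\X}/r_{\X}$ does not extend. Take Gaussian covariates with $d/n\to3/4$, $\mu_1=1-\alpha$, and the other $\mu_j$ equal. The variance of least squares does not depend on $\Sig$ and tends to $3$, so $\lambda_T(1)$ has risk at least $1$ with probability tending to one. In contrast, Equation~\ref{eq:fp} gives $\rb(1)\le\alpha+2/n$, where $\alpha>0$ is arbitrarily small.
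\end{remark}

\begin{remark}\label{rem:fixed}
The cube root comes from the randomness of the design. For a fixed design with $\X^\top\X=b^{-1/2}\Tr(\Sig)\I_d$, we have $r_{\X}(s)=s/(1+s/\sqrt b)$. Proposition~\ref{prop:tangent}, evaluated at $s=\sqrt b$, then gives $\rho_{\X}\ge\sqrt b/4$ for every $\yv$-free smoother.
\end{remark}

\subsection{The Asymptotic Risk for Isotropic Covariates}\label{sec:iso}
We now adopt the setting of Theorem~1 of \citet{allerbo2026}. The entries of $\xv$ are i.i.d.\ with zero mean, unit variance and a finite moment of order $4+\eta$ for some $\eta>0$. Further, $d/n\to\gamma\in(0,\infty)$, and $\bv$ is deterministic with $s=\|\bv\|_2^2/\sigma_\varepsilon^2$. Let $m$ be the Stieltjes transform of the Marchenko--Pastur law with ratio $\gamma$. By Corollary~5 of \citet{hastie2022}, the risk of ridge regression with $\lambda>0$ converges almost surely to
\begin{equation}\label{eq:hastie}
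\overline R(\lambda,s):=\gamma\big(m(-\lambda)-\lambda m'(-\lambda)\big)+s\lambda^2m'(-\lambda).
\end{equation}
The minimum over $\lambda$ is attained at $\lambda=\gamma/s$ and equals $\gamma m(-\gamma/s)=r_\gamma(s)$. The quantity that \citet{allerbo2026} bound by $2.45$ is $\overline R(\lambda,s)/r_\gamma(s)$, with $\lambda$ selected by MSV-Tr.

\begin{thm}\label{thm:iso}
Let $0<s_-<s_+$, let $V_0+sB_0$ be the chord of $r_\gamma$ over $[s_-,s_+]$, and put
\[
M_\gamma(s_-,s_+):=\frac1{\big(\sqrt{B_0}+\sqrt{V_0/\gamma}\big)^2-V_0},\qquad\theta_0:=\frac{\sqrt{V_0}}{\sqrt{V_0}+\sqrt{\gamma B_0}}.
\]
\begin{enumerate}[label=(\alph*)]
\item The penalty $\lambda=(1-\theta_0)(1-\gamma\theta_0)/\theta_0$ gives $\overline R(\lambda,s)/r_\gamma(s)\le M_\gamma(s_-,s_+)$ for all $s\in[s_-,s_+]$. Conversely, let $M'<M_\gamma(s_-,s_+)$. With probability tending to one, every $\yv$-free smoother has conditional risk above $M'r_\gamma(s)$ for some $\bv$ with $s\in\{s_-,s_+\}$.
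\item For all $\gamma\in(0,\infty)$ and $s\in[1,80]$,
\[
\overline R(\gamma/10,s)/r_\gamma(s)<2.18.
\]
Moreover, $M_\gamma(1,80)>2.155$ for $\gamma=10/13$.
\item With $\phi:=(1+\sqrt5)/2$, we have $\sup_{\gamma>0}M_\gamma(1,b)\sim\frac13(\phi^2b)^{1/3}$ as $b\to\infty$.
\end{enumerate}
\end{thm}

\begin{remark}
Parts (b) and (c) cannot be obtained by a sharper analysis of unmodified MSV-Tr. For $\gamma\in[\frac12,2]$, its asymptotic risk is $1+s(\sqrt{2\gamma}-1)^2/\gamma$ \citep{allerbo2026}. At $\gamma=\frac12$ and $s=1$, its ratio is thus $1+\sqrt2>2.41$. At $\gamma=\frac34$, where $r_\gamma\le3$, its ratio exceeds $s/45$.
\end{remark}

\subsection{What If the Covariance Is Unknown?}
Computing $\lambda_T(a)$ requires $\Sig$. Substituting $\Sigh$ does not help: it turns $V_{\X}(\lambda)$ into $\Tr(\Ss_\lambda^2)/n\le1$, so every level $a\ge1$ returns $\lambda=0$. Consider instead the trace version of $\yv$-free GCV,
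\[
G(\lambda):=\frac{n\Tr\big((\I_n-\Ss_\lambda)^2\big)}{\big(\Tr(\I_n-\Ss_\lambda)\big)^2}.
\]
Theorem~2 of \citet{allerbo2026} shows that minimizing $G$ always leads to $\lambda=\infty$. Setting $G$ equal to $C_b$, on the other hand, is asymptotically minimax.

\begin{thm}\label{thm:gcv}
Let $b>0$, assume Equation~\ref{eq:K}, and let
\[
\lambda_G:=\min\big\{\lambda\ge\Tr\Sigh/(nb):G(\lambda)\le C_b\big\}.
\]
There is a constant $c$, depending only on $b$ and $K$, with the following property. For all $d$, $\Sig$, $\delta\in(0,1)$ and $n\ge c/\delta$, with probability at least $1-\delta$, ridge regression with $\lambda=\lambda_G$ satisfies
\[
\rho_{\X}\le C_b+c\,(n\delta)^{-1/6}.
\]
\end{thm}

\section{CONCLUSIONS}
We found the exact cost of training a linear smoother without $\yv$, when the data follow a linear model with bounded SNR. Variance matching at an explicit level is minimax over all covariances, and its guarantee can be attained from $\X$ alone. In the isotropic asymptotic setting, we also found the minimax rule for each aspect ratio and each SNR interval.

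The lower bounds apply to every predictor of the form $\sv^{*\top}\yv$, including those built from nearest neighbors, or from forests and networks trained on random labels. They bear on the hypothesis of \citet{allerbo2026} that optimal weights need only depend on $\X$ and $\xv^*$. No single choice of weights is optimal across SNRs, but the unavoidable loss grows only as the cube root of the largest SNR.

Some questions remain. Theorems~\ref{thm:main} and~\ref{thm:gcv} average over the direction of $\bv$, and do not cover a signal aligned adversarially with an anisotropic $\Sig$. We have not optimized their rates in $n$. Finally, although $M_\gamma(1,80)$ is explicit for each $\gamma$, we have only located its supremum in $(2.155,2.18]$.

\appendix
\section{PROOFS}\label{sec:proofs}
Rescaling $\xv$ changes neither Equation~\ref{eq:K} nor the predictions obtained with $\lambda_T(a)$ and $\lambda_G$. Except in the proof of Theorem~\ref{thm:iso}, we therefore take $\Tr\Sig=1$ and index ridge regression by $u=1/(n\lambda)\in(0,\infty]$, writing $V(u)$ and $B(u)$ for its $V_{\X}$ and $B_{\X}$. The letter $c$ denotes constants that depend only on $b$ and $K$, and may change from line to line.

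\begin{proof}[Proof of Proposition~\ref{prop:tangent}]~\\
\emph{Part (a).} Let $\X^\top\X=\sum_ik_i\bm v_i\bm v_i^\top$ be an eigendecomposition and put $\pi_i:=\bm v_i^\top\Sig\bm v_i\ge0$, so that $\sum_i\pi_i=1$. From the definitions,
\[
r_{\X}(s)=\sum_i\frac{\pi_is}{1+sk_i},\qquad B(u)=\sum_i\frac{\pi_i}{(1+uk_i)^2},\qquad V(u)=\sum_i\frac{\pi_iu^2k_i}{(1+uk_i)^2}.
\]
All claims follow by differentiation.

\emph{Part (b).} For fixed $\xv^*$ and $s>0$,
\[
\min_{\bm v\in\R^n}\big(\|\bm v\|_2^2+s\|\X^\top\bm v-\xv^*\|_2^2\big)=\xv^{*\top}(\X^\top\X+\I_d/s)^{-1}\xv^*.
\]
Take $\bm v=\sv^*$, and then the expectation given $\X$.

\emph{Part (c).} If $T\le Qg$ at both endpoints, then $g\le T\le Q\ell$ throughout, so $Q\ge M$. Conversely, $g\le M\ell\le Mg$ by concavity. Since $g/\ell\ge1$, with equality at the endpoints, $g/\ell$ has an interior maximizer. There, $M\ell$ is tangent to $g$.
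\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bend}]~\\
We first write $\rb$ as a minimum. Let $P:=1+\rb(s)$. Minimizing one coordinate at a time, and using Equation~\ref{eq:fp},
\[
\min_{\tv\in\R^d}\sum_j\Big(s\mu_j(1-\theta_j)^2+\frac Pn\theta_j^2\Big)=\sum_j\frac{Ps\mu_j}{P+ns\mu_j}=P-1.
\]
Hence, for every $\tv\in\R^d$,
\begin{equation}\label{eq:var}
\big(1+\rb(s)\big)\Big(1-\frac{\|\tv\|_2^2}n\Big)\le1+s\sum_j\mu_j(1-\theta_j)^2,
\end{equation}
with equality for $\theta_j=ns\mu_j/(P+ns\mu_j)$, in which case necessarily $\|\tv\|_2^2<n$. So $\rb$ is a minimum of non-decreasing affine functions of $s$. Since $0\le\rb(s)\le s$, it is non-decreasing, concave and $1$-Lipschitz.

The idea is now to take the $\tv$ that gives equality at SNR $b$, and to use a shrunken copy of it at SNR $s$. Put $\xi:=\sqrt{\rb(b)/b}\in(0,1)$. Equality in Equation~\ref{eq:var} at SNR $b$ can be written as
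\[
\frac1{\xi^2}\sum_j\mu_j(1-\theta_j)^2+\frac{1+b\xi^2}{b\xi^2}\cdot\frac{\|\tv\|_2^2}n=1.
\]
There is thus a $z\in[0,1]$ with
\[
\sum_j\mu_j(1-\theta_j)^2=\xi^2z^2,\qquad\frac{\|\tv\|_2^2}n=\frac{b\xi^2}{1+b\xi^2}(1-z^2).
\]
Let $t:=(1-\xi)/(1-\xi z)\in(0,1]$. As $1-t\theta_j=(1-t)+t(1-\theta_j)$ and $\sum_j\mu_j=1$, Minkowski's inequality gives
\[
\Big(\sum_j\mu_j(1-t\theta_j)^2\Big)^{1/2}\le1-t+t\xi z=\xi.
\]
The identity $(1-\xi z)^2-(1-\xi^2)(1-z^2)=(\xi-z)^2$ gives
\[
\frac{\|t\tv\|_2^2}n=\frac{(1-\xi)^2(1-z^2)}{(1-\xi z)^2}\cdot\frac{b\xi^2}{1+b\xi^2}\le\frac{1-\xi}{1+\xi}\cdot\frac{b\xi^2}{1+b\xi^2}=:F(\xi).
\]
On $(0,1)$, the derivative $(\log F)'(\xi)=\frac2{\xi(1+b\xi^2)}-\frac2{1-\xi^2}$ has the sign of $1-\xi-\xi^2-b\xi^3$, which is decreasing and vanishes at $\xi=1/w$. Using $w^2+b=w(w^2-1)$, we get
\[
F(\xi)\le F(1/w)=\frac{w-1}{w+1}\cdot\frac b{w^2+b}=\frac{w^2-w-1}{(w+1)^2}=1-\frac1{C_b}.
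\]
Inserting $t\tv$ in Equation~\ref{eq:var} now yields $(1+\rb(s))/C_b\le1+s\xi^2$, which is Equation~\ref{eq:bend}.

For the equality case, substitution shows that both $(s,r)=(b,b/w^2)$ and $(s,r)=(u_b,u_b/w)$ satisfy Equation~\ref{eq:isofp} with $\gamma=\gamma_b$. Therefore
\[
1+r_{\gamma_b}(u_b)=\frac{(w+1)^2(w-1)}{2w^2-1},\qquad1+\frac{u_b}b\,r_{\gamma_b}(b)=\frac{(3w+2)(w-1)}{2w^2-1},
\]
and the quotient of these two numbers is $C_b$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]~\\
Let $\epsilon:=\sup_{0\le s\le3b}|r_{\X}(s)-\rb(s)|$. By Lemma~\ref{lem:de} below and Markov's inequality, $\epsilon\le c(n\delta)^{-1/3}$ with probability at least $1-\delta$. The rest of the argument is deterministic.

\emph{Part (a).} By concavity, $(s/b)r_{\X}(b)\le r_{\X}(s)$ on $[0,b]$. Hence, for any $e\ge0$,
\begin{equation}\label{eq:suff}
V(u)\le a_b+e\ \text{ and }\ bB(u)\le C_br_{\X}(b)+e\quad\Longrightarrow\quad\rho_{\X}\le C_b+2e.
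\end{equation}
We bound $B(u)$ in two ranges. For $b/C_b\le u\le\infty$, monotonicity and concavity of $r_{\X}$ give
\begin{equation}\label{eq:large}
bB(u)\le b\,r'_{\X}(b/C_b)\le C_br_{\X}(b/C_b)\le C_br_{\X}(b).
\end{equation}
For $u<b/C_b$, Proposition~\ref{prop:bend} gives $r_{\X}(u)\le a_b+\epsilon+C_b\frac ub(r_{\X}(b)+\epsilon)$. Since $uB(u)=r_{\X}(u)-V(u)$, this means that
\begin{equation}\label{eq:small}
bB(u)\le C_br_{\X}(b)+C_b\epsilon+\frac bu\big(a_b-V(u)+\epsilon\big).
\end{equation}
Now let $u$ correspond to $\lambda_T(a_b)$. Then $V(u)\le a_b$, with equality if $u<\infty$. If $u\ge b/C_b$, Equations~\ref{eq:suff} and~\ref{eq:large} give $\rho_{\X}\le C_b$. Otherwise $u\ge r_{\X}(u)\ge V(u)=a_b$, and Equations~\ref{eq:suff} and~\ref{eq:small} give $\rho_{\X}\le C_b+2(C_b+b/a_b)\epsilon$.

\emph{Part (b).} Here $\rb=r_{d/n}$. The derivative of Equation~\ref{eq:rgamma} with respect to $h$ is at most $s$ in absolute value, so $|\rb-r_{\gamma_b}|\le c/n$ on $[0,b]$. Apply parts (b) and (c) of Proposition~\ref{prop:tangent} with $g=1+r_{\X}$, and then the equality case of Proposition~\ref{prop:bend}. For every $\yv$-free smoother, this gives
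\[
\rho_{\X}\ge\frac{1+r_{\X}(u_b)}{1+u_br_{\X}(b)/b}\ge C_b-c\,(\epsilon+1/n).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:de}
Assume Equation~\ref{eq:K} and $\Tr\Sig=1$. Let $\rh(s):=n/\Tr\big((\I_n+s\X\X^\top)^{-1}\big)-1$, and let $\epsilon$ and $\hat\epsilon$ be the suprema over $[0,3b]$ of $|r_{\X}-\rb|$ and $|\rh-\rb|$, respectively. Then
\[
\E(\epsilon^3)\le c/n\qquad\text{and}\qquad\E\big(\hat\epsilon^3\,\bm1\{\Tr\Sigh\le C_b\}\big)\le c/n.
\]
Moreover, $\rh$ is non-decreasing and concave, with $\rh(0)=0$ and $\rh'(0)=\Tr\Sigh$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:de}]~\\
Fix $s\in(0,3b]$, let $\E_m$ denote expectation given $\xv_1,\dots,\xv_m$, and define
\[
\A_m:=\Big(\sum_{i\le m}\xv_i\xv_i^\top+\I_d/s\Big)^{-1},\qquad t_m:=\Tr(\Sig\A_m)\le s,\qquad f_m:=\Tr\big((\Sig\A_m)^2\big),
\]
\[
q_m:=\xv_{m+1}^\top\A_m\xv_{m+1},\qquad p_m:=\xv_{m+1}^\top\A_m\Sig\A_m\xv_{m+1}.
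\]
Then $t_n=r_{\X}(s)$, $\E_mq_m=t_m$ and $\E_mp_m=f_m$. By the Sherman--Morrison formula, $t_m-t_{m+1}=p_m/(1+q_m)$.

\emph{Step 1: $f_{n-1}$ is small.} For positive semi-definite $\M$ we have $\Tr((\Sig\M)^2)\le(\Tr(\Sig\M))^2$. Equation~\ref{eq:K} therefore gives $\E_mp_m^2\le(1+K)f_m^2$ and $\E_mq_m^2\le(1+K)s^2$. With $L:=1+(1+K)s$, two applications of the Cauchy--Schwarz inequality give $\E_m(p_m(1+q_m))\le Lf_m$ and
\[
g_m:=\E_m(t_m-t_{m+1})\ge\frac{f_m^2}{\E_m(p_m(1+q_m))}\ge\frac{f_m}L.
\]
The matrices $\Sig^{1/2}\A_m\Sig^{1/2}$ decrease in the positive semi-definite order, so $f_m$ is non-increasing and $nf_{n-1}\le L\sum_{m<n}g_m$. By telescoping, $\E_m\sum_{k=m}^{n-1}g_k\le t_m\le s$, and thus
\[
\E\Big(\sum_{m=0}^{n-1}g_m\Big)^2\le2\,\E\sum_{m=0}^{n-1}g_m\,\E_m\sum_{k=m}^{n-1}g_k\le2s^2.
\]
It follows that $\E f_{n-1}^2\le c/n^2$, and hence $\E(t_{n-1}-t_n)^2\le\E p_{n-1}^2\le c/n^2$.

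\emph{Step 2: concentration.} The Efron--Stein inequality \citep[Theorem~3.1]{boucheron2013} states that a function $Z$ of independent variables satisfies $\Var Z\le\sum_i\E(Z-Z_i)^2$, whenever each $Z_i$ does not depend on the $i$th variable. It gives $\Var t_n\le n\E(t_{n-1}-t_n)^2\le c/n$. Put $\tau:=\E t_n\in[0,s]$ and $q:=q_{n-1}$. By Equation~\ref{eq:K}, $\E(q-t_{n-1})^2\le K\E f_{n-1}\le c/n$. Combining these bounds, $\E(q-\tau)^2\le c/n$.

\emph{Step 3: the mean.} Let $\bar\A:=(n\Sig/(1+\tau)+\I_d/s)^{-1}$ and $\Nm:=n\bar\A\Sig/(1+\tau)$. Then $\Nm$ commutes with $\Sig$, and $\bm0\preceq\Nm\preceq\I_d$. We have
\[
\A_n-\bar\A=\A_n\Big(\frac{n\Sig}{1+\tau}-\X^\top\X\Big)\bar\A\qquad\text{and}\qquad\A_n\xv_n=\frac{\A_{n-1}\xv_n}{1+q}.
\]
Since the rows are exchangeable,
\begin{align*}
\tau-\Tr(\Sig\bar\A)&=\E\Tr(\Sig\Nm\A_n)-\E\Big(\frac{1+\tau}{1+q}\,\xv_n^\top\Nm\A_{n-1}\xv_n\Big)\\
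&=\E\Tr\big(\Sig\Nm(\A_n-\A_{n-1})\big)+\E\Big(\frac{q-\tau}{1+q}\,\xv_n^\top\Nm\A_{n-1}\xv_n\Big).
\end{align*}
As $\bm0\preceq\Sig\Nm\preceq\Sig$, the first term is at most $\E(t_{n-1}-t_n)\le c/n$ in absolute value. For the second, $|\xv_n^\top\Nm\A_{n-1}\xv_n|\le\sqrt{sq}\,\|\xv_n\|_2$ and $\E\|\xv_n\|_2^2=1$, so it is at most $c/\sqrt n$ in absolute value by Step~2. Dividing by $1+\tau$, we see that the two sides of Equation~\ref{eq:fp} differ by at most $c/\sqrt n$ at $r=\tau$. Their difference has derivative at least $(1+s)^{-2}$ on $[0,s]$, so $|\tau-\rb(s)|\le c/\sqrt n$. Uniformly in $s\in(0,3b]$, we conclude that
\begin{equation}\label{eq:pointwise}
\E\big(r_{\X}(s)-\rb(s)\big)^2\le c/n,\qquad\E\big(q-\rb(s)\big)^2\le c/n.
\end{equation}

\emph{Step 4: the function $\rh$.} The number $1+\rh(s)$ is the harmonic mean of $1+sk$ over the $n$ eigenvalues $k$ of $\X\X^\top$. The harmonic mean is increasing and concave, which gives the last claim of the lemma. Each diagonal entry of $(\I_n+s\X\X^\top)^{-1}=\I_n-\X\A_n\X^\top$ is distributed as $1/(1+q)$. By Jensen's inequality,
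\[
\E\Big(\frac1{1+\rh(s)}-\frac1{1+\rb(s)}\Big)^2\le\E\big(q-\rb(s)\big)^2\le c/n.
\]
If $\Tr\Sigh\le C_b$, then $\rh(s)\le C_bs$. Hence $\E\big((\rh(s)-\rb(s))^2\,\bm1\{\Tr\Sigh\le C_b\}\big)\le c/n$.

\emph{Step 5: uniformity in $s$.} A $\Lambda$-Lipschitz function $D$ on $[0,3b]$ with $D(0)=0$ satisfies $\sup|D|^3\le3\Lambda\int_0^{3b}D^2$, as is seen by integrating to the left of a maximizer of $|D|$. Apply this to $r_{\X}-\rb$ with $\Lambda=1$, and, when $\Tr\Sigh\le C_b$, to $\rh-\rb$ with $\Lambda=C_b$. Taking expectations and using Equation~\ref{eq:pointwise} and Step~4 completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iso}]~\\
The function $r_\gamma(u)=\gamma m(-\gamma/u)$ is the Marchenko--Pastur average of $u/(1+uk/\gamma)$ over $k$. It is therefore increasing and strictly concave, and $V_0,B_0>0$. Differentiating it shows that Equation~\ref{eq:hastie}, for $\lambda=\gamma/u$, is the tangent $V+sB$ of $r_\gamma$ at $u$.

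Put $t:=r_\gamma(u)\in(0,u)$ and $\theta:=1-t/u$. Equation~\ref{eq:isofp} says that $H_u(t)=h$, where $H_s(r):=1/r-(1+r)/s$, or equivalently that $\gamma\theta=t/(1+t)$. Implicit differentiation gives
\begin{equation}\label{eq:VB}
B=\frac{t^2(1+t)}{u(u+t^2)}=\frac{(1-\theta)^2}{1-\gamma\theta^2},\qquad V=t-uB=\frac{t(u-t)}{u+t^2}=\frac{\gamma\theta^2}{1-\gamma\theta^2}.
\end{equation}
Consequently, every tangent satisfies
\begin{equation}\label{eq:tangent}
\big(\sqrt B+\sqrt{V/\gamma}\big)^2-V=1,\qquad\theta=\frac{\sqrt V}{\sqrt V+\sqrt{\gamma B}},\qquad\frac\gamma u=\frac{(1-\theta)(1-\gamma\theta)}\theta.
\end{equation}

\emph{Part (a).} Let $\ell(s):=V_0+sB_0$ and $M:=\max_{[s_-,s_+]}r_\gamma/\ell$. By Proposition~\ref{prop:tangent}(c), $M\ell$ is the tangent of $r_\gamma$ at some $u\in(s_-,s_+)$, and $M\ell\le Mr_\gamma$ on the interval. Inserting $(V,B)=(MV_0,MB_0)$ in Equation~\ref{eq:tangent} gives $M=M_\gamma(s_-,s_+)$, $\theta=\theta_0$, and the stated penalty.

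For the converse, average the risk of a $\yv$-free smoother over $\bv$ uniform on the sphere with SNR $s$. The result is the affine function $R_{\X}(s)$. With $Q:=\max_\pm R_{\X}(s_\pm)/r_\gamma(s_\pm)$, we get $Q\ell(u)\ge R_{\X}(u)\ge r_{\X}(u)$. The last quantity does not depend on the smoother, and it converges in probability to $r_\gamma(u)=M\ell(u)$ by Lemma~\ref{lem:de}. So $Q>M'$ for all smoothers, with probability tending to one. Finally, the supremum over a sphere is at least the average.

\emph{Part (b).} Let $u=10$ and $\kappa:=2.18$. By Equation~\ref{eq:VB}, $\overline R(\gamma/10,s)=tN_s/D$, where $t\in(0,10)$ and
\[
D:=10+t^2,\qquad N_s:=10-t+st(1+t)/10.
\]
As $r_\gamma$ is concave, it suffices to show that $tN_s/(\kappa D)<r_\gamma(s)$ for $s\in\{1,80\}$. The function $H_s$ is decreasing and $H_s(r_\gamma(s))=h=H_{10}(t)$, so this is equivalent to $H_s(tN_s/(\kappa D))>H_{10}(t)$. After multiplication by $s\kappa tDN_s>0$, the condition becomes
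\[
P_s(t):=s\kappa^2D^2-t^2N_s^2-\kappa DN_s(s+10-N_s)>0.
\]
For $s=1$,
\begin{align*}
100P_1(t)&=1.18t^6-21.24t^5+588.82t^4-358.2t^3+1052.6t^2-17658t+25724\\
&=Q_1(t)(t-2)^2-376.4(t-2)+569.76,
\end{align*}
where $Q_1(t)=1.18t^4-16.52t^3+518.02t^2+1779.96t+6100.36$. On $[0,10]$ we have $16.52t^3\le518.02t^2$, so $Q_1\ge6100$. Since $376.4^2<4\cdot6100\cdot569$, it follows that $P_1>0$.

For $s=80$,
\begin{align*}
P_{80}(t)&=75.52t^6+132.16t^5+452.412t^4+1233.4t^3-5379.96t^2-10682t+20579.2\\
&=Q_{80}(t)(t-1.6)^2+P'_{80}(1.6)(t-1.6)+P_{80}(1.6).
\end{align*}
Here $P_{80}(1.6)>385$ and $|P_{80}'(1.6)|<1932$. Rounding the coefficients of the quotient down gives $Q_{80}(t)\ge75t^4+373t^3+1455t^2+4933t+6681$ for $t\ge0$. Since $1932^2<4\cdot6681\cdot385$, it follows that $P_{80}>0$.

For $\gamma=10/13$ we have $h=0.3$, and Equation~\ref{eq:rgamma} gives
\[
r_\gamma(1)=\tfrac{\sqrt{5.69}-1.3}2<0.5427,\quad r_\gamma(10)=\sqrt{14}-2>1.7416,\quad r_\gamma(80)=\tfrac{\sqrt{945}-25}2<2.8705.
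\]
Thus $\ell(10)=(70r_\gamma(1)+9r_\gamma(80))/79<0.8079$, and $M\ge r_\gamma(10)/\ell(10)>2.155$.

\emph{Part (c).} Let $b\to\infty$, let $h>-1$ vary arbitrarily with $b$, and write $r=r_\gamma$ and $M=M_\gamma(1,b)$. Recall that $r^2+(1+hs)r=s$. Every sequence has a subsequence of one of the following three kinds.

(i) \emph{$h$ is positive and bounded away from zero.} Then $r\le1/h$ and $\ell\ge r(1)\ge1/(h+2)$, so $M\le1+2/h$ is bounded.

(ii) \emph{$h\le A/\sqrt b$ for a fixed $A>0$.} Put $h_-:=\max(-h,0)$. For $1\le s\le b$,
\[
\max\Big(\frac{\sqrt s}{2+A},\,h_-s\Big)\le r(s)\le\sqrt s+h_-s.
\]
The first lower bound follows from $1+hs\le(1+A)\sqrt s$, the second from $r/s=-h+1/r-1/s\ge-h$, and the upper bound from Equation~\ref{eq:rgamma}. Now $\ell(s)\ge r(1)$ and $\ell(s)\ge sr(b)/b$. The latter gives $\ell(s)\ge h_-s$, and the geometric mean of the two gives $\ell(s)\ge\sqrt s\,b^{-1/4}/(2+A)$. Hence $M\le(2+A)b^{1/4}+1$.

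(iii) \emph{$h\to0$ and $h\sqrt b\to\infty$.} Then $r(1)\to1/\phi$. From $r(b)\le1/h$ and $1/r(b)=h+(1+r(b))/b$, we get $r(b)\sim1/h$. So $V_0\to1/\phi$ and $B_0\sim1/(hb)=o(h)$, and
\[
\frac1M=B_0+hV_0+2\sqrt{(1+h)V_0B_0}\sim\frac h\phi+\frac2{\sqrt{\phi hb}}\ge\frac3{(\phi^2b)^{1/3}},
\]
by the inequality of arithmetic and geometric means. Equality holds in the last step for $h=(\phi/b)^{1/3}$, which is of kind (iii).

Kinds (i) and (ii) give $M=o(b^{1/3})$, so the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gcv}]~\\
For $u=1/(n\lambda)$, we have $\I_n-\Ss_\lambda=(\I_n+u\X\X^\top)^{-1}$. Put $m_k(u):=\Tr((\I_n-\Ss_\lambda)^k)/n$. Then $1+\rh=1/m_1$ and $um_1'=m_2-m_1$, so
\[
G(\lambda)=\frac{m_2(u)}{m_1(u)^2}=1+\hat V(u),\qquad\hat V(u):=\rh(u)-u\rh'(u).
\]
Thus $\lambda_G$ corresponds to the largest $u\le b/\Tr\Sigh$ with $\hat V(u)\le a_b$, and $u$ denotes this value from now on. By continuity, either $u=b/\Tr\Sigh$ or $\hat V(u)=a_b$.

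Equation~\ref{eq:K} gives $\Var(\Tr\Sigh)\le K/n$. Let $u_0:=a_b/C_b$ and $\zeta:=c_1(n\delta)^{-1/6}$. Choose first $c_1$, and then the lower bound on $n\delta$, large enough in terms of $b$ and $K$. Then $\zeta\le u_0/2$, and by Chebyshev's inequality, Markov's inequality and Lemma~\ref{lem:de}, the event
\[
\tfrac12\le\Tr\Sigh\le C_b,\qquad\epsilon+\hat\epsilon\le\zeta^2
\]
has probability at least $1-\delta$. We work on this event.

Either $u=b/\Tr\Sigh\ge b/C_b>u_0$, or $a_b=\hat V(u)\le\rh(u)\le C_bu$. In both cases $u_0\le u\le2b$, so $[u-\zeta,u+\zeta]\subset[u_0/2,3b]$. On this interval, $|\rh-r_{\X}|\le\zeta^2$ and $|r''_{\X}|\le4/u_0$. Since $\rh$ is concave, $\rh'(u)$ lies between its forward and backward difference quotients with step $\zeta$. Each of these is within $2\zeta+2\zeta/u_0$ of $r'_{\X}(u)$. Hence $|V(u)-\hat V(u)|\le c\zeta$, and in particular $V(u)\le a_b+c\zeta$.

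If $u\ge b/C_b$, Equation~\ref{eq:large} gives $bB(u)\le C_br_{\X}(b)$. Otherwise $u<b/\Tr\Sigh$, so $\hat V(u)=a_b$ and $V(u)\ge a_b-c\zeta$. Equation~\ref{eq:small} then gives $bB(u)\le C_br_{\X}(b)+c\zeta$. In both cases, Equation~\ref{eq:suff} yields $\rho_{\X}\le C_b+c\zeta$.
\end{proof}

\end{document}
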